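# Consensus Division with Bounded Sharing: When Is the Worst Case Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of objects must be divided into $k$ parts that $n$ agents with additive valuations all consider equally valuable. This can always be done while sharing at most $n(k-1)$ objects between parts. For every $k\ge3$, we characterize the instances that need this many shared objects. They are exactly the instances with $n$ disjoint sets of objects, each of which forces $k-1$ shared objects by the pigeonhole principle. The characterization allows values of any sign and any feasible prescription of the parts' values. It gives an algorithm that finds a division with fewer than $n(k-1)$ shared objects whenever one exists, in polynomial time even when $n$ and $k\ge 3$ are part of the input.

Saving two shared objects, in contrast, is NP-complete. We also prove that, for every fixed $n\ge3$, saving one shared object is NP-complete for envy-freeness and for equitability (with unnormalized valuations). Together with known results, this determines the complexity of consensus, envy-free and equitable allocation for every fixed $n\ge3$ and every bound on sharing.

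## 1. Introduction

Suppose three heirs want to divide an estate into three lots of equal value. The estate includes five apartments, any two of which are worth more than a third of the total. No lot can contain two whole apartments, so at least two apartments will be jointly owned. Joint ownership is a burden, but here the heirs can easily see why it is unavoidable.

If the heirs disagree about values, and each insists that the lots be equal by her own appraisal, as many as six objects may have to be shared. A mediator who proposes to share six will be asked whether five would do. This leads to the following problem.

> (∗) *Given $m$ objects, $n$ agents with additive valuations, a fairness notion and a number $s$ below the worst-case bound, is there a fair division that shares at most $s$ objects?*

Bismuth, Bliznets and Segal-Halevi [3] study this problem for several classes of valuations. For arbitrary additive valuations and fixed $n\ge3$, their Open Problem 2 lists five unresolved cases. Three concern proportionality, envy-freeness and equitability with $n-2$ shared objects. The other two concern consensus allocations in the whole range $n\le s<n(n-1)$, where $s$ counts either shared objects or *sharings* (an object held by $j$ agents counts as $j-1$ sharings). We settle the four cases on consensus, envy-freeness and equitability. We do not treat proportionality.

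One might expect consensus to be hard everywhere below the worst-case bound, since it requires many equations to hold exactly. With two parts and one agent it is already the Partition problem. Our main result shows that a third part changes the situation.

**Section 4** characterizes, for $k\ge3$ parts, the instances that need $n(k-1)$ shared objects. Call a set of objects a *bottleneck* if a counting argument like the one for the five apartments forces $k-1$ of its objects to be shared. We prove that the worst case occurs if and only if there are $n$ disjoint bottlenecks. Other obstacles, such as the absence of a subset with the right sum, are never needed to explain it.

**Section 5** turns the characterization into an algorithm, which is polynomial even when $n$ and $k$ are unbounded. It also shows that the problem is NP-complete for every smaller bound.

**Section 6** shows that envy-freeness and equitability behave differently. For them, deciding whether even one shared object can be saved is NP-complete.

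Table 1 compares these results with earlier ones.

| Allocation | Measure | Bound | Run-time complexity |
|---|---|---|---|
| CONS | both | $s\ge n(n-1)$ | always exists [7] |
| CONS | shared objects | $s=n(n-1)-1$ | **polynomial, also for unbounded $n$ (Theorem 2)** |
| CONS | shared objects | $s\le n(n-1)-2$ | **NP-complete (Theorem 3)** |
| CONS | sharings | $s\le n(n-1)-1$ | **NP-complete (Theorem 3)** |
| EF, EQ | both | $s\ge n-1$ | always exists [3, 12] |
| EF, EQ | shared objects | $s=n-2$ | **NP-complete (Theorems 4, 5)** |
| EF, EQ | shared objects | $s\le n-3$ | NP-complete [4] |
| EF, EQ | sharings | $s\le n-2$ | NP-complete [4] |

*Table 1. Allocating goods among a fixed number $n\ge3$ of agents with additive valuations. For CONS, the agents have equal total values, and hardness was previously known for $s\le n-1$ [3].*

## 2. Related work

### 2.1 Worst-case bounds

The Adjusted Winner procedure of Brams and Taylor [6] shares at most one object between two agents. For $n$ agents, $n-1$ sharings suffice for proportionality, envy-freeness or equitability [3, 12].

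For consensus division of an interval into $k$ parts, Alon [1] proved that $n(k-1)$ cuts suffice. Goldberg et al. [7] attain the same bound in polynomial time for an unordered set of objects, and the bound is tight [3, 7]. Consensus divisions also underlie the truthful mechanism of Mossel and Tamuz [10].

Recent work gives guarantees in related models. It includes the exact number of cuts for equal-length proportional cake cutting [8] and maximin-share guarantees under costly sharing [11].

### 2.2 Sharing less than the worst case

Sandomirskiy and Segal-Halevi [12] minimize sharing among fair and fractionally Pareto-optimal allocations. Their algorithm is polynomial for fixed $n$ and non-degenerate valuations. Goldberg et al. [7] prove hardness of minimizing the cuts in a consensus division into two parts. Finding sparse solutions of general linear systems is hard as well [2].

The closest result is due to Bismuth, Makarov, Segal-Halevi and Shapira [4]. For a *single* valuation and a *fixed* number $k\ge3$ of parts, they decide in polynomial time whether $k-2$ shared objects suffice, and they prove hardness for fewer. Their algorithm is based on approximation schemes, and its running time is exponential in $k$. Theorem 2 extends their result on exact partitions to any number of valuations and parts, by a different method.

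Our proof studies the edges of a polytope. One step, Lemma 4, was suggested by the theorem of Blind and Blind [5] that a $d$-polytope with $2d$ facets and no triangular face is a combinatorial cube. We prove what we need directly.

## 3. Preliminaries

### 3.1 Agents, objects and partitions

There are $n$ agents and a set $M$ of $m$ objects. Object $o$ has a *value vector* $v_o\in\mathbb Q^n$, whose $i$-th entry is its value to agent $i$. Values may have any sign, except in the hardness results, which use only non-negative values.

A *bundle* is a vector $x\in[0,1]^M$. We write $v(x)=\sum_o x_ov_o$, and $x(B)=\sum_{o\in B}x_o$ for $B\subseteq M$. A *partition* into $k$ parts is a list of bundles $z_1,\dots,z_k$ whose sum is the all-ones vector $\mathbf 1$. An *allocation* is a partition with one part for each agent.

Part $a$ *holds* object $o$ if $z_{a,o}>0$. An object is *shared* if at least two parts hold it, and *whole* otherwise. The number of *sharings* is the number of positive entries of $z$, minus $m$. We write $I+e$ for $I\cup\{e\}$ and $I-i$ for $I\setminus\{i\}$.

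### 3.2 Fairness concepts

An allocation is *envy-free* (EF) if no agent values another bundle above her own. It is *equitable* (EQ) if all agents assign the same value to their own bundles. As in [3], valuations are not normalized.

A *consensus $k$-partition* satisfies $v(z_a)=v(\mathbf 1)/k$ for all $a$. A *consensus allocation* (CONS) is a consensus $n$-partition among agents with equal total values.

More generally, given *targets* $b_1,\dots,b_k\in\mathbb Q^n$, a *splitting* is a partition with $v(z_a)=b_a$ for all $a$. This covers, for example, consensus division in unequal ratios. An instance is *feasible* if it has a splitting. Put
$$D:=n(k-1).$$
In a feasible instance the last target equation follows from the others, so the splittings are the non-negative solutions of $m+D$ linear equations. A basic feasible solution therefore has at most $D$ sharings, as in [3].

### 3.3 Computational problems

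For a fairness notion F, the problem F-SharedObj$(n,s)$ asks whether a given instance with $n$ agents has an F allocation with at most $s$ shared objects. F-Sharings$(n,s)$ is defined in the same way for sharings. Both are in NP: guess which entries may be positive and solve a linear program.

## 4. Consensus: The Tight Instances

An instance is *tight* if it is feasible and every splitting has at least $D$ shared objects. For a feasible instance, a part $a$ and a set $B\subseteq M$, let
$$Q_a:=\{x\in[0,1]^M: v(x)=b_a\},\qquad h_a(B):=\max_{x\in Q_a}x(B).$$
In any splitting, part $a$ contains at most $\lfloor h_a(B)\rfloor$ whole objects of $B$.

**Definition 1.** A set $B\subseteq M$ is a *bottleneck* if
$$|B|-\sum_{a=1}^k\lfloor h_a(B)\rfloor\ \ge\ k-1 .$$

**Theorem 1.** *Let $k\ge3$. A feasible instance is tight if and only if it has $n$ pairwise disjoint bottlenecks.*

The theorem fails for $k=2$. Objects with values $1,1,2,3$ cannot be halved without sharing, yet no set of them is a bottleneck.

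Every splitting shares at least $k-1$ objects of each bottleneck, which proves the "if" direction. **For the rest of this section, assume that $k\ge3$ and that the instance is tight.** We will determine what happens along every edge of the polytopes $Q_a$, and read off the bottlenecks from that description.

### 4.1 Vertices and edges

Let $W,I\subseteq M$ be disjoint. We say that $(W,I)$ *fits* part $a$ if the value vectors of $I$ form a basis of $\mathbb R^n$, and some $x\in Q_a$ equals $1$ on $W$, lies strictly between $0$ and $1$ on $I$, and equals $0$ elsewhere. This point is unique, and we denote it by $x^a(W,I)$. It is a non-degenerate vertex of $Q_a$.

The edges at this vertex correspond to the objects $e\notin I$. To *release* $e$, move $x_e$ away from its bound, compensate on $I$, and stop when a coordinate in $I+e$ reaches $0$ or $1$. The edge consists of all points of $Q_a$ that agree with $x$ outside $I+e$. In particular, any other vertex that agrees with $x$ outside $I+e$ is the other end of this edge.

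Two outcomes will matter.

- The object $e$ *flips* if it reaches its opposite bound while all of $I$ stays fractional.
- The object $e$ *displaces* $i\in I$ if, at the other end, all of $I-i+e$ is fractional and $i$ has the value that $e$ had at $x$.

We use two standard facts [9]. The graph of a polytope is connected. If a vertex does not minimize a linear function over a face containing it, then the function decreases along some edge of that face at that vertex.

### 4.2 Frames

**Definition 2.** A *frame* is a partition of $M$ into sets $W_1,\dots,W_k,I_1,\dots,I_{k-1}$ such that $(W_a,I_r)$ fits part $a$ for every $a$ and every $r$. The sets $W_a$ may be empty.

We write $S=I_1\cup\dots\cup I_{k-1}$, so $|S|=D$. A splitting *respects* $W_1,\dots,W_k$ if each $W_a$ lies wholly in part $a$. By tightness, such a splitting shares every object of $S$.

The next lemma says that a few of the conditions of a frame imply all the others. It also applies after any renumbering of the parts and of the sets $I_r$.

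**Lemma 1.** *Let $W_1,\dots,W_k,I_1,\dots,I_{k-1}$ partition $M$, with $|I_r|=n$ for all $r$. Each of the following conditions implies that it is a frame.*

*(a) $(W_a,I_a)$ fits part $a$ for every $a\le k-1$.*

*(b) $(W_a,I_a)$ fits part $a$ for every $a\le k-2$, and some splitting $z$ respecting $W_1,\dots,W_k$ has $z_a=x^a(W_a,I_a)$ for these $a$.*

*Proof.* Assume (b). Only parts $k-1$ and $k$ hold objects of $I_{k-1}$. If the vectors of $I_{k-1}$ were dependent, these two parts could trade along a dependency until an object became whole, contradicting tightness. So these vectors form a basis.

Gradually transfer to part $k$ everything that part $k-1$ holds from $I_1\cup\dots\cup I_{k-2}$. Keep both targets satisfied by trading objects of $I_{k-1}$. No object of $I_{k-1}$ can become whole, so the transfer can be completed. Hence $(W_{k-1},I_{k-1})$ fits part $k-1$, and (a) holds. Transferring in the opposite direction shows that
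$$(W_k,I_{k-1})\text{ fits part }k. \tag{1}$$

Now assume (a). Give $x^a(W_a,I_a)$ to each part $a<k$, and give the rest to part $k$. This splitting satisfies (b), whichever index $r<k$ plays the role of $k-1$. By (1), $(W_k,I_r)$ fits part $k$ for every $r$.

Consequently, (a) still holds after interchanging part $k$ with any part $a<k$ while keeping the sets $I_r$ in place. The same argument then shows that $(W_a,I_r)$ fits part $a$ for every $r$. ∎

**Lemma 2.** *A frame exists.*

*Proof.* Call a splitting *pairwise* if it has exactly $D$ shared objects, each held by exactly two parts. A basic feasible solution is pairwise, since it has at most $D$ sharings and at least $D$ shared objects.

In a pairwise splitting, each shared object can be shifted between its two holders. These shifts change the tuple $(v(z_1),\dots,v(z_k))$ in $D$ directions, all in the $D$-dimensional space of tuples with sum zero. The directions are independent. Otherwise, some combination of shifts would preserve all targets and could be continued until an object became whole. So they form a basis of that space.

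Choose a pairwise splitting in which part $k$ holds as many shared objects as possible. Suppose an object $o$ is shared by parts $a,c\ne k$. Move $o$ gradually from part $a$ to part $k$, and cancel the effect on the targets using the $D$ shifts. Stop when a positive entry first reaches zero. No object can become whole, so exactly one entry vanishes, and it is $z_{a,o}$ or $z_{c,o}$. The result is a pairwise splitting in which part $k$ holds one more shared object, a contradiction.

Thus part $k$ holds every shared object. For $a<k$, let $I_a$ be the set of objects it shares with part $a$. The vectors of each $I_a$ are independent, and the sizes of these sets sum to $n(k-1)$. So each is a basis. Let $W_a$ be the set of whole objects in part $a$, and apply Lemma 1(a). ∎

**Lemma 3.** *Consider a frame, a part $a$, indices $r\ne r'$ and an object $j\in I_{r'}$. At the vertex $x^a(W_a,I_r)$, the object $j$ displaces some $i\in I_r$. Exchanging $i$ and $j$ between $I_r$ and $I_{r'}$ gives another frame.*

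*Proof.* Renumber so that $a=r=1$ and $r'=k-1$. Let $x'$ be the vertex reached by releasing $j$. We first extend $x'$ to a splitting that respects $W_1,\dots,W_k$.

Give $x'$ to part 1, and give $x^c(W_c,I_c)$ to part $c$ for $2\le c\le k-2$. These bundles have disjoint supports. Let $u$ be the remaining bundle, and put
$$y=x^{k-1}(W_{k-1},I_{k-1}),\qquad y'=u-x^k(W_k,I_{k-1}).$$
Both vectors have value $b_{k-1}$. Both equal $1$ on $W_{k-1}$ and $0$ on the other sets $W_c$. Both lie between $0$ and $u$ in every coordinate except possibly $j$.

In coordinate $j$ we have $y_j>0$ and $y'_j<u_j$. Hence some point $y''$ of the segment from $y$ to $y'$ satisfies $0\le y''\le u$. Give $y''$ to part $k-1$ and $u-y''$ to part $k$. This is the required splitting.

It shares all of $S$, so $x'$ has no coordinate in $S$ equal to $1$. Therefore some $i\in I_1$ has $x'_i=0$.

There is only one such $i$. Otherwise, at least $n+1$ objects of $S$ would be held only by the last two parts, and trading along a dependency would make one of them whole. Since $x_i$ changed along the edge, $I_1-i+j$ is a basis. So $j$ displaces $i$, and Lemma 1(b) applies with the sets $I_1-i+j$ and $I_{k-1}-j+i$. ∎

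### 4.3 Skeletons

**Definition 3.** A *skeleton* is a partition of $M$ into sets $W_1,\dots,W_k$ and *classes* $C_1,\dots,C_n$ of size $k-1$, such that $(W_a,I)$ fits part $a$ for every $a$ and every transversal $I$. A *transversal* consists of one object from each class. The points $x^a(W_a,I)\in Q_a$ are the *vertices of the skeleton*.

For a frame or a skeleton, let $S$ be the set of objects outside $W_1,\dots,W_k$. Let $R_a$ be the face of $Q_a$ on which $x=1$ on $W_a$ and $x=0$ on every other $W_c$.

At a vertex $x^a(W_a,I)$ of a skeleton, each object of $S\setminus I$ displaces the member of $I$ in its class. The graph of $R_a$ is connected, so $R_a$ has no other vertices. That is, in a skeleton,
$$\text{if }K\subseteq S\text{ and }(W_a,K)\text{ fits part }a,\text{ then }K\text{ is a transversal.}\tag{2}$$

**Lemma 4.** *For every frame there is a skeleton with the same sets $W_a$, in which $I_1,\dots,I_{k-1}$ are transversals.*

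*Proof.* Let $\mathcal I$ be the family of all sets that occur as some $I_r$ in a frame with these sets $W_a$. By Lemma 3 and connectivity, the vertices of $R_1$ are exactly the points $x^1(W_1,K)$ with $K\in\mathcal I$.

We claim that every $o\in S$ lies in a set $C(o)\subseteq S$ of size $k-1$ that meets each member of $\mathcal I$ exactly once.

Among the vertices of $R_1$ with $x_o>0$, choose one, $x=x^1(W_1,I)$, that minimizes $x_o$. Let $C(o)$ consist of $o$ and all objects of $S$ that displace $o$ at $x$.

*The set $C(o)$ has at most $k-1$ elements.* Take a frame with these sets $W_a$ that contains $I$, and let $J$ be one of its other $k-2$ bases. If $j\in J$ displaces $o$ at $x$, then $J-j+o\in\mathcal I$ by Lemma 3. Thus $o$ displaces $j$ at $x^1(W_1,J)$, which can hold for only one $j\in J$.

*The set $C(o)$ meets every $K\in\mathcal I$.* Suppose it misses $K$. Then $x$ and $x^1(W_1,K)$ both lie in the face of $R_1$ on which $C(o)-o$ vanishes, and the second point has $o$-coordinate zero. So $x_o$ decreases along some edge of this face at $x$. That edge releases an object $j\in S\setminus C(o)$. By the choice of $x$, its other end has $o$-coordinate zero. By Lemma 3, $j$ displaces $o$, a contradiction.

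Every member of $\mathcal I$ belongs to a collection of $k-1$ disjoint members of $\mathcal I$. The two observations therefore prove the claim.

Now let $K\in\mathcal I$ and $j\in C(o)\setminus K$. At $x^1(W_1,K)$, the object $j$ must displace the element of $K\cap C(o)$, because the resulting set also meets $C(o)$ exactly once.

It follows that the $n$ sets $C(o)$ with $o\in I_1$ are disjoint: a common element would lie outside $I_1$ and displace two different objects. By their sizes, they partition $S$. Every member of $\mathcal I$ is a transversal of these sets. Conversely, every transversal is reached from $I_1$ by such displacements, so it belongs to $\mathcal I$. These sets are the classes of the required skeleton. ∎

It remains to understand the edges that release an object outside $S$.

**Lemma 5.** *Let $\Sigma$ be a skeleton and let $e\in W_c$. One of the following holds.*

*(a) The object $e$ flips at every vertex of $\Sigma$.*

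*(b) There is a class $C_t$ such that, at every vertex of $\Sigma$, the object $e$ displaces the fractional object of $C_t$.*

*In both cases, each vertex reached by releasing $e$ belongs to a skeleton that has a vertex in common with $\Sigma$.*

*Proof.* Take a part $a\ne c$ and a transversal $I$. Let $g$ be a third part.

Divide $S$ into $k-1$ transversals, one of which is $I$. Assign them to the parts other than $c$, with $I$ assigned to $a$. Give each of these parts the corresponding vertex, and give the rest to part $c$.

Release $e$ in part $a$, letting part $c$ absorb all changes. At the end, only objects of $S+e$ can be shared. By tightness, exactly one object $i\in I+e$ is whole. Its coordinate changed along the edge, so $I+e-i$ is a basis. Lemma 1(a) gives a frame in which $I$ is replaced by $I+e-i$ and $W_g$ is unchanged. Let $\Sigma(a,I)$ be a skeleton obtained from this frame by Lemma 4.

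If $i=e$, then $e$ flips. If $i\ne e$, then both $(W_g,I)$ and $(W_g,I-i+e)$ fit part $g$. The difference of these two vertices is a linear dependency on $I+e$ in which $e$ and $i$ have opposite signs. This dependency is unique up to scaling. So $x_i$ decreased as $x_e$ increased in part $a$, and it ended at $0$. Thus $e$ displaces $i$, and the only change in the sets $W_1,\dots,W_k$ is that $W_c$ becomes $W_c-e+i$.

*Case 1: $e$ flips for every choice of $a\ne c$ and $I$.* The skeleton $\Sigma(a,I)$ has the vertices $x^a(W_a+e,I)$ and $x^c(W_c-e,I)$. The second shows that $e$ also flips at $x^c(W_c,I)$. This skeleton has the vertex $x^g(W_g,I)$ in common with $\Sigma$. So (a) and the last assertion hold.

*Case 2: for some $a\ne c$ and $I$, the object $e$ displaces $i\in C_t$.* We first identify the classes of $\Sigma'=\Sigma(a,I)$. By (2), every transversal of $\Sigma$ that avoids $i$ is a transversal of $\Sigma'$.

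Consider the $n$ sets $C_t-i$ and $C_{t'}$ for $t'\ne t$. They are nonempty, since $k\ge3$. Any two objects from different sets lie in a common transversal avoiding $i$, and hence in different classes of $\Sigma'$. There are only $n$ classes, so each of these sets lies in a class of its own. By size, the classes of $\Sigma'$ are $C_t-i+e$ and the sets $C_{t'}$ for $t'\ne t$.

Now take any part $a'\ne c$ and any transversal $K$ of $\Sigma$, with $K\cap C_t=\{i'\}$. The set $K-i'+e$ is a transversal of $\Sigma'$, and $W_{a'}$ is the same in both skeletons. So $e$ displaces $i'$ at $x^{a'}(W_{a'},K)$.

The skeleton $\Sigma(a',K)$ contains the vertex so reached, and also the vertex $x^c(W_c-e+i',K-i'+e)$. The latter shows that $e$ displaces $i'$ at $x^c(W_c,K)$ too. Finally, let $K'$ be any transversal of $\Sigma$ that avoids $i'$. By (2), $x^{a'}(W_{a'},K')$ is a vertex of both $\Sigma$ and $\Sigma(a',K)$. So (b) and the last assertion hold. ∎

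### 4.4 Finding the bottlenecks

Let $x=x^a(W,I)$. For $i\in I$, define
$$B_i(x):=\{i\}\cup\{e: e\text{ displaces }i\text{ at }x\}.$$
These $n$ sets are pairwise disjoint. The following lemma completes the proof of Theorem 1.

**Lemma 6.** *For every part $a$, every vertex $x$ of $Q_a$ has exactly $n$ fractional coordinates, and the sets $B_i(x)$ are bottlenecks.*

*Proof.* By Lemma 5 and the observation before (2), the family $\{B_i(x)\}$ is the same at all vertices of a skeleton. Hence two skeletons with a common vertex have the same family.

By Lemmas 2 and 4, a skeleton exists. Let $B_1,\dots,B_n$ be its family, numbered so that $C_t\subseteq B_t$, and put $w_{a,t}=|W_a\cap B_t|$. Then
$$|B_t|=k-1+\sum_{a}w_{a,t}.\tag{3}$$

Call a vertex of $Q_a$ *good* if it is a vertex, for part $a$, of a skeleton with this family, and it has exactly $w_{a,t}$ coordinates equal to $1$ in each $B_t$. Each $Q_a$ has a good vertex.

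Every neighbor of a good vertex is good. Indeed, it belongs to the same skeleton or, by Lemma 5, to a skeleton with the same family. The edge leading to it either flips an object outside all the sets $B_t$, or lets an object displace another object of the same $B_t$. Neither operation changes the number of ones in any $B_t$.

By connectivity, all vertices of every $Q_a$ are good. A good vertex has exactly one fractional coordinate in $B_t$, so $x(B_t)<w_{a,t}+1$. The maximum $h_a(B_t)$ is attained at a vertex, and hence $\lfloor h_a(B_t)\rfloor\le w_{a,t}$. By (3), each $B_t$ is a bottleneck. ∎

## 5. Consensus: Run-Time Complexity

### 5.1 One shared object fewer than the worst case

**Theorem 2.** *Given rational value vectors for $n$ agents and $k\ge3$ rational targets, one can find a splitting with at most $n(k-1)-1$ shared objects, or decide that none exists, in time polynomial in the input length. Both $n$ and $k$ may be part of the input.*

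*Proof.* Test feasibility by linear programming, and answer "no" if the instance is infeasible. Otherwise proceed as follows.

1. Compute any vertex $x$ of $Q_1$. If it does not have exactly $n$ fractional coordinates, answer "yes".
2. Compute the $n$ sets $B_i(x)$ by following each edge at $x$.
3. Compute all values $h_a(B_i(x))$, using $nk$ linear programs. Answer "no" if all $n$ sets are bottlenecks, and "yes" otherwise.

Step 2 is well defined, since the vectors of the fractional objects at a vertex are independent. If step 3 answers "no", the instance has $n$ disjoint bottlenecks and is tight. If the instance is tight, Lemma 6 shows that the answer is "no". This solves the decision problem.

To find a splitting in a yes-instance, suppose first that there are at least $D$ objects. Then every solution has a whole object. For each object $o$ and part $a$, run the decision procedure after deleting $o$ and replacing $b_a$ by $b_a-v_o$. At least one run answers "yes". Assign that object to that part and continue with the smaller instance.

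When fewer than $D$ objects remain, any splitting of them completes the solution. In total we make $O(m^2k)$ calls to the decision procedure, on inputs of polynomial length. ∎

The search step uses Theorem 1 for arbitrary targets, even when the original targets are equal.

### 5.2 Smaller bounds

We use the following result of [4] on a single positive valuation. For fixed $k\ge3$, deciding whether a consensus $k$-partition exists is NP-hard under each fixed bound $0\le s\le k-3$ on shared objects, and under each fixed bound $0\le s\le k-2$ on sharings. A padding argument extends this to $n$ agents.

**Theorem 3.** *Fix $n\ge1$, $k\ge3$ and $s\ge0$. For non-negative valuations with equal totals, it is NP-complete to decide whether there is a consensus $k$-partition*

*(a) with at most $s$ shared objects, if $s\le n(k-1)-2$;*

*(b) with at most $s$ sharings, if $s\le n(k-1)-1$.*

*Proof.* Write $s=s_1+\dots+s_n$ with $0\le s_i\le k-1$, where $s_1\le k-3$ in case (a) and $s_1\le k-2$ in case (b). Each agent will value a separate set of objects.

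Agent 1's objects form a given one-agent instance with bound $s_1$, scaled to total value $k$. For $i\ge2$, if $s_i=0$, agent $i$ has $k$ objects of value $1$. Otherwise she has $s_i$ objects of value $1+1/s_i$ and $k-s_i-1$ objects of value $1$.

For $i\ge 2$, each object of value $1+1/s_i$ must be shared. Conversely, placing these objects on a line and making $s_i$ cuts gives $s_i+1$ bundles of value $1$. So agent $i$'s objects need exactly $s_i$ shared objects, and exactly $s_i$ sharings. The agents' constraints involve disjoint sets of objects. Hence the bound $s$ is attainable if and only if the bound $s_1$ is attainable in the given instance. ∎

**Corollary 1.** *Fix $n\ge3$ and assume P $\ne$ NP. Then Cons-SharedObj$(n,s)$ is in P if and only if $s\ge n(n-1)-1$, and Cons-Sharings$(n,s)$ is in P if and only if $s\ge n(n-1)$.*

**Open problem 1.** Can the problem of Theorem 2 be solved in strongly polynomial time for consensus partitions?

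## 6. Envy-Freeness and Equitability

Both reductions in this section start from Partition. The input consists of positive integers $d_1,\dots,d_p$ with even sum $2\sigma$, and the question is whether some subset has sum $\sigma$.

### 6.1 Envy-free allocations

**Theorem 4.** *For every fixed $n\ge3$, EF-SharedObj$(n,n-2)$ is NP-complete, even if $n-1$ agents value every object at $1$.*

*Proof.* Put $r=n-1$ and $q=p+1$. Let $L_j=(2\sigma+1)^j$ for $j=1,\dots,r$, and read the index $r+1$ as $1$. Put $\Lambda=\sum_{j=1}^rL_j$ and $H=3\sigma\Lambda$.

For each $j$, create $p$ objects with *weights* $L_jd_1,\dots,L_jd_p$, called copy $j$. Also create an *anchor* of weight $H-\sigma(L_j+L_{j+1})$. These $rq$ *ordinary* objects have weights in $[0,H]$ and total weight $rH$.

Agent $n$ values each ordinary object at $qH$ plus its weight. Put $U=(q^2+1)H$, and add $q-1$ *top* objects, each worth $U/(q-1)$ to her. This exceeds $(q+1)H$, so she strictly prefers a top object to any ordinary object. Her total value is $nU$. Agents $1,\dots,r$ value each of the $nq-1$ objects at $1$.

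Suppose a subset $T$ has sum $\sigma$. Give agent $n$ the top objects. Give agent $j\le r$ anchor $j$, the objects of copy $j$ indexed by $T$, and the objects of copy $j+1$ not indexed by $T$. Each of these $r$ bundles has $q$ objects and weight $H$. Agent $n$ values all bundles at $U$, and no other agent sees a bundle larger than her own. So the allocation is envy-free and has no shared objects.

Conversely, take an envy-free allocation with at most $n-2$ shared objects. At least $n(q-1)+1$ objects are whole, so some bundle has size at least $q$, where the *size* of $x$ is $x(M)$. By envy-freeness, agents $1,\dots,r$ all have bundles of size at least $q$.

Agent $n$ therefore has size at most $q-1$. She needs value at least $U$, so she receives exactly the top objects. Each other bundle has size exactly $q$. She values each of them at most $U$ and their union at $rU$, so each has value $U$ and weight $H$.

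Each of these $r$ bundles contains an integer total amount of shared objects. These amounts sum to at most $n-2<r$, so one bundle consists only of whole objects.

That bundle has exactly one anchor. With none, its weight would be at most $2\sigma\Lambda<H$, and with two it would be at least $4\sigma\Lambda>H$. Suppose it has anchor $j$, and let $\sigma_l\in\{0,\dots,2\sigma\}$ be the sum of the numbers it takes from copy $l$. Then
$$\sum_l\sigma_lL_l=\sigma L_j+\sigma L_{j+1}.$$
Representations in base $2\sigma+1$ are unique, so $\sigma_j=\sigma$. ∎

### 6.2 Equitable allocations

**Theorem 5.** *For every fixed $n\ge3$, EQ-SharedObj$(n,n-2)$ is NP-complete for non-negative additive valuations whose totals may differ.*

*Proof.* Put $K=2n^2$ and create the following objects. All values not specified are zero.

- There are $K$ *common* objects, each worth $1$ to agent 1 and $K+1$ to every other agent.
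- Each agent $i\ge2$ has a *private* object $o_i$. It is worth $K-\frac14$ to her if $i=2$, and $K+1$ if $i\ge3$.
- There are $p$ *number* objects, worth $d_1/(4\sigma),\dots,d_p/(4\sigma)$ to agent 2. Their total value is $\frac12$.

Suppose some subset has sum $\sigma$. Give agent 2 the corresponding number objects and $o_2$. Give each agent $i\ge3$ a fraction $K/(K+1)$ of $o_i$, and give everything else to agent 1. Every agent has utility $K$, and $n-2$ objects are shared.

Conversely, take an equitable allocation with common utility $\tau$ and at most $n-2$ shared objects. Agent 1's valuation gives $\tau\le K$. So every other agent holds less than one unit of common objects, and $\tau>K-n+1$.

Let $G$ be the set of agents $i\ge2$ who hold no part of $o_i$. The amount of common objects held by each of them is at least
$$\frac{\tau-1/2}{K+1}>1-\frac1n .$$
Together they hold more than $|G|-1$ units, and none of them has a whole common object. Hence at least $|G|$ common objects are shared.

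For each $i\ge3$ outside $G$, the object $o_i$ is shared, because its value to $i$ exceeds $\tau$. Thus at least $n-1$ objects are shared unless agent 2 receives all of $o_2$.

It follows that $\tau\ge K-\frac14$. Agents $2,\dots,n$ then hold at most $\frac14$ of a unit of common objects, so $G$ is empty. The objects $o_3,\dots,o_n$ are therefore shared, and all others are whole. In particular, agent 1 receives all common objects and $\tau=K$. Agent 2's number objects have total value $\frac14$, which gives a subset of sum $\sigma$. ∎

**Open problem 2.** Does Theorem 5 hold when all agents have the same total value?

## 7. Conclusion

For three or more parts, a consensus division needs the worst-case number of shared objects only when $n$ disjoint counting arguments force it. These arguments can be read from one vertex of a linear program and checked by $nk$ further linear programs. When they do not exist, a division with fewer shared objects can be found in polynomial time.

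Unless P = NP, the algorithm cannot be extended to two parts, to saving two shared objects, or to counting sharings. For envy-freeness and equitability, hardness begins immediately below the worst-case bound. It would be useful to know which other fairness requirements admit an equally simple explanation of when their worst case is necessary.
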